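# A Lower Bound for Literal Selection Heuristics That Score One Variable at a Time in Random k-Satisfiability

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chao and Franco showed that the Unit-Clause heuristic solves random instances of k-Satisfiability, with probability bounded away from zero, up to a clause-to-variable ratio of order $2^k/k$. It is shown here that this order cannot be improved by any heuristic which never backtracks and which selects each variable by a score computed from the signs of that variable's own occurrences. The score may also depend in any way on the unsigned instance and on the variables already assigned, and running time is not limited. The Jeroslow-Wang, MOMS, DLIS and literal-degree rules are of this kind. There is an absolute constant $C$ such that every such heuristic succeeds with exponentially small probability at ratios above $C2^k/k$. If a heuristic may also ask $b$ yes-or-no questions per unassigned variable, each about the signs of one variable, then the largest ratio it can handle with unlimited time is of order $(2^k/k)\min\{\log(b+2),k\}$. The constant $C$ is large. For the narrower class of rules which see only clause lengths, it is shown for every $k\ge3$ that the Unit-Clause ratio cannot be improved by a factor greater than $25/12$.

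## 1. Introduction

This paper asks how much can be gained in the k-Satisfiability problem (k-SAT) by a better rule for selecting literals. Instances are drawn from the distribution $M(n,r,k)$ of Chao and Franco [8], which has $n$ independent random clauses of $k$ literals over $r$ variables. Solutions exist with probability tending to 1 for ratios $n/r$ up to $2^k\ln2-O(k)$ [4].

In [8] it was shown that the Unit-Clause algorithm *UC* succeeds with probability bounded away from zero when $k\ge3$ and $\lim n/r$ is less than

$$F(k)=\frac{2^{k-1}}{k}\left(\frac{k-1}{k-2}\right)^{k-2}.$$

Selecting from a shortest clause (*GUC*) was found to gain a constant factor for $4\le k\le40$. That paper ends by observing that all of its bounds are $O(2^k/k)$, and it proposes for study a rule which prefers the more frequent of two complementary literals. The variants analyzed in [9] and [13] also reach order $2^k/k$. Rules which compare the occurrence counts of all variables do better than *GUC* for $k=3$ [16], [18], and such rules are common in Backtrack algorithms [12], [17], [19]. In [10] a local search algorithm was shown to reach $(1-o(1))2^k\ln k/k$. So the order $2^k/k$ is not a limit for efficient algorithms in general.

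The known negative results are of three kinds.

- In [5] the best *myopic* algorithms, which select a variable before seeing its occurrences, were determined for $k=3$.
- Particular algorithms were shown to break down at ratio $O(2^k/k)$: certain Backtrack algorithms in [2], and Belief Propagation guided decimation in [11].
- Whole classes were treated in [14] (sequential local algorithms, for not-all-equal SAT) and in [7] (low degree polynomials and local algorithms). These bounds are of order $2^k\ln k/k$ or higher, and they use the insensitivity of the algorithm to small changes in the instance.

In this paper it is shown that $2^k/k$ is the limit for all *score rules*. Such a rule gives each unassigned variable a score, which may depend on the signs of that variable but not on the signs of other unassigned variables. It then assigns a variable of highest score, permanently. For every $k\ge3$, a score rule finds a solution with probability at most $k\exp(-n2^{-k}/16)$ once $n/r\ge2^{20}\cdot2^k/k$ (Corollary 1). This covers the rule proposed in [8] and the counting rules just mentioned, run without backtracking. For large $k$ they all fall short of the algorithm of [10] by a factor of order $\ln k$. We know of no earlier bound of order $2^k/k$ for this class, or for the Jeroslow-Wang rule alone.

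It is also shown how much additional information is needed to go further. With a look-ahead of $b$ bits per unassigned variable and unlimited time, the attainable ratio is of order $(2^k/k)\min\{\log(b+2),k\}$ (Theorems 3 and 5). Thus a heuristic of this kind needs $k^{\Omega(1)}$ bits per variable to match [10].

The constant $2^{20}$ has not been optimized, and these results concern growth in $k$. For small $k$ there is a complementary bound. Rules which, like *UC* and *GUC*, see only clause lengths fail above $\frac{25}{12}F(k)$ for every $k\ge3$ (Theorem 4). At $k=40$ this is less than 1.4 times the value computed for *GUC* in [8].

Score rules are adaptive priority algorithms in the sense of [6]; see [20] for worst-case bounds on such algorithms for MAX-SAT. The main tool borrowed here is the density-restoring partition of Göös, Pitassi and Watson [15]. The second moment calculation in Section 5 follows Achlioptas and Moore [3].

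## 2. k-Satisfiability and the Probabilistic Model

Let $V$ be a set of $r\ge k$ Boolean variables. An instance $I$ from $M(n,r,k)$ is a list of $n$ independent clauses, each uniform among the clauses with $k$ literals on distinct variables. Put

$$W=n2^{-k}.$$

This is the expected number of clauses falsified by a fixed assignment.

The *skeleton* of $I$ tells which variables occur in each clause, without their signs. Let $C(v)$ be the set of clauses in which $v$ occurs. The *sign vector* $\xi_v\in\{+,-\}^{C(v)}$ lists the signs of these occurrences, and $\xi_{v,B}$ is its restriction to $B\subseteq C(v)$. Given the skeleton, all signs are independent and unbiased. We call this the *fair* distribution.

For $S\subseteq V$, let $|c|_S$ be the number of variables of clause $c$ which lie in $S$. The *weight* of $c$ is $w_S(c)=2^{-|c|_S}$. The weight $w_S(R)$ of a set of clauses is the sum of their weights. Limits are taken as $r\to\infty$ with $k$ fixed.

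## 3. The Algorithms *SELECT* and *SPLIT*

A *heuristic* is any terminating algorithm of the following form. It is given the skeleton. Its choices may depend on the skeleton, on everything it has received, and on private coins.

*SELECT*(I):

> $S\leftarrow V$
>
> Repeat
>> Choose $v\in S$ and a set $Q$ of sign vectors for $v$
>>
>> Declare the question "is $\xi_v\in Q$?" to be a *test* or a *peek*, and receive the answer
>>
>> If it is a test and the answer is yes Then receive $\xi_v$, give $v$ a value, and set $S\leftarrow S-\{v\}$
>
> Until $S$ is empty

A variable which passes a test is said to be *selected*. The number of tests is unlimited. A heuristic has *look-ahead* $b$ if, at every moment, the number of peeks made so far at variables still in $S$ is at most $b|S|$.

A *score rule* computes at each step a score for every $v\in S$. The score is a function of $\xi_v$, the skeleton, the coins, and the sign vectors and values of the assigned variables. A variable of highest score receives a value computed from the same data.

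Every score rule is a heuristic with look-ahead 0. To carry out one step, list all pairs $(v,y)$, with $v\in S$ and $y$ a possible sign vector, in order of decreasing score, breaking ties as the rule does. Then test "is $\xi_v=y$?" down the list until the answer is yes.

The skeleton and the assigned variables determine which clauses remain and how long they are. So a score may use the number of occurrences of $v$ and of $\bar v$ in remaining clauses of each length. The following are therefore score rules, with or without priority for unit clauses and pure literals:

- *UC*, *GUC*, and the majority rule proposed in [8];
- the Jeroslow-Wang rule [17], which maximizes the total weight of the remaining clauses containing a literal;
- MOMS [12], which counts occurrences in the shortest clauses;
- DLIS [19] and the rules of [16] and [18], which use literal degrees.

The second algorithm is a heuristic with look-ahead $b$. It has a parameter $x$.

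*SPLIT*(I):

> Fix a set $S$ of $N=\lfloor xr/k\rfloor$ variables, and call a clause *thin* if $|c|_S\le1$
>
> Shorten each thin clause to $k-1$ literals outside $S$, dropping a random literal if $|c|_S=0$
>
> If there are fewer than $n_0=\lfloor2^{k-3}(r-N)/k\rfloor$ shortened clauses Then pad them to this number with random $(k-1)$-clauses over $V-S$
>
> Run *UC* on these clauses, and give arbitrary values to any variables of $V-S$ left over
>
> If the unsatisfied clauses of $I$ contain at most $bN$ occurrences of variables of $S$ Then peek at the sign of each occurrence and search exhaustively for values which satisfy them
>
> Assign the variables of $S$, using these values if they were found, in decreasing order of the number of peeks made at them

The order in the last line keeps the average number of peeks per unassigned variable at most $b$.

## 4. Analysis of *SELECT*

This section proves that a heuristic with look-ahead $b$ fails when $n/r\ge2^{20}\log_2(b+2)\,2^k/k$. We condition on the skeleton and the coins, so that only the signs are random.

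A *history* is the list of everything received up to some moment. It may include answers to extra questions which we ask for the sake of the analysis and which the heuristic does not see. Each extra question is determined by the earlier history, and its answer is a function of a single sign vector. The first theorem is the rectangle property of communication protocols.

**Theorem 1:**

For each history $h$ there are sets $A_v(h)$ such that $h$ occurs exactly when $\xi_v\in A_v(h)$ for all $v$. Given $h$, the sign vectors are independent and $\xi_v$ is uniform on $A_v(h)$.

**Proof:**

Use induction on the length of $h$. The next question is determined by $h$, and its answer restricts only one of the sets $A_v$.

The flow analysis of [8] rests on the remaining clauses being uniformly distributed. For a score rule they are not, because a variable which has been passed over is known to have lost every comparison so far. When $r/k$ variables remain, this can amount to about $\ln k$ units of information on each. A bound which uses only the total amount of information therefore cannot get below order $2^k\ln k/k$.

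The idea of the proof is that old information becomes useless. We divide the run into stages. After each stage we discard the few clauses about which much is known. The information that is left is spread thinly over the other clauses, and nearly all of these are satisfied during the next stage. Very little is then carried forward, whichever clauses survive.

Until Theorem 3 assume that

$$k\ge2^{13},\qquad W\ge2^{20}r/k. \tag{1}$$

Put $x_j=k8^{-j}$ and $N_j=\lfloor r8^{-j}\rfloor$. Let $J$ be the largest $j$ with $x_j\ge1024$. Then $J\ge1$, $x_J<2^{13}$, and

$$N_j\le x_jr/k\le2^{-20}x_jW. \tag{2}$$

*Checkpoint* $j$ is the moment at which $|S|$ first equals $N_j$, and $S_j$ is the set $S$ at that moment. *Stage* $j$ runs from checkpoint $j-1$ to checkpoint $j$. A heuristic is *frugal* if, for $1\le j\le J$, it makes at most $b_jN_j$ peeks at variables of $S_j$ during stage $j$, where

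$$b_j=2^{x_j/64}\quad(j<J),\qquad b_J=0.$$

Values are used below only at checkpoints. So a frugal heuristic may also wait until the end of a stage before giving values to the variables selected in it.

A *chain from* a set of $N_j$ variables is a decreasing sequence of sets, of sizes $N_j,N_{j+1},\dots,N_J$, which begins with that set. A clause $c$ *fits* a set $S$ of size $N_i$ if $x_i/2\le|c|_S\le3x_i/2$. It fits a chain if it fits every member.

**Lemma 1:**

With probability at least $1-e^{-W}$ over the skeleton, every chain from $V$ is fitted by at least $3n/4$ clauses.

**Proof:**

Fix a chain. For its member $S$ of size $N_i$, the number $|c|_S$ is hypergeometric, with mean within 1 of $x_i$ and variance at most $x_i$. By Chebyshev's inequality $c$ fails to fit $S$ with probability at most $4(x_i+1)/x_i^2\le5/x_i$. These probabilities sum to less than $1/8$.

By Hoeffding's inequality, more than $n/4$ clauses fail to fit the chain with probability at most $e^{-n/32}$. There are at most $2^{8r/7}\le e^r$ chains, and $n/32-r\ge(2^{k-5}-k)W\ge W$.

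The next lemma bounds what a stage reveals about the variables which survive it. The number of tests plays no part in the bound.

**Lemma 2:**

Let $h$ be a history of a frugal heuristic at checkpoint $j-1$, and let $h'$ be its continuation to checkpoint $j$. Put $K_v=\ln(|A_v(h)|/|A_v(h')|)$ and $K=\sum_{v\in S_j}K_v$. Then

$$pr\bigl(K>N_{j-1}+b_jN_j+W/8\mid h\bigr)\le e^{-W/8}.$$

**Proof:**

If $v$ is selected during the stage then $|A_v(h')|=1$. So Theorem 1 gives

$$pr(h'\mid h)\,e^{K}=\prod_{v\in S_{j-1}-S_j}\frac1{|A_v(h)|}. \tag{3}$$

Group the continuations $h'$ by the set $S_j$ and by the sign vectors of the variables of $S_{j-1}-S_j$. Within a group, all answers about the latter variables are determined, and all tests of variables of $S_j$ are answered no. Hence $h'$ is determined by the string of answers to the peeks at variables of $S_j$. These strings have length at most $b_jN_j$, and none is a proper prefix of another. So a group has at most $2^{b_jN_j}$ members.

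For fixed $S_j$, the right side of (3) sums to 1 over all choices of the sign vectors. There are at most $2^{N_{j-1}}$ sets $S_j$. Therefore $E\{e^K\mid h\}\le2^{N_{j-1}+b_jN_j}$, and Markov's inequality completes the proof.

The following is a weighted form of the partition in [15].

**Lemma 3:**

Let $\xi$ be uniform on a set $A$ of sign vectors, and let $B$ be a set of coordinates. Let $\delta$ be a positive weight on $B$, extended additively to subsets. Suppose that $pr(\xi_B=y)\le2^{-|B|}e^D$ for all $y$. Then $A$ can be partitioned into parts $P$, each with a set $T(P)\subseteq B$, so that:

a) For every part $P$, every $B'\subseteq B-T(P)$ and every $y$,
$$pr(\xi_{B'}=y\mid\xi\in P)\le2^{-|B'|}e^{\delta(B')}.$$

b) If $T$ is the set attached to the part containing $\xi$, then $E\{e^{\delta(T)/2}\}\le2e^{D/2}$.

**Proof:**

Start with $A^1=A$. While $A^i$ is nonempty, choose a set $T_i\subseteq B$ which is maximal among those for which some $y_i$ satisfies

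$$pr(\xi_{T_i}=y_i\mid\xi\in A^i)\ge2^{-|T_i|}e^{\delta(T_i)}. \tag{4}$$

The empty set qualifies, so $T_i$ exists. The next part is $\{\xi\in A^i:\xi_{T_i}=y_i\}$, with attached set $T_i$. Remove it from $A^i$ to obtain $A^{i+1}$.

a) If a nonempty $B'$ violated the bound, then $T_i\cup B'$ would satisfy (4), contrary to maximality.

b) Put $p_i=|A^i|/|A|$. Summing the hypothesis over the coordinates in $B-T_i$ gives $pr(\xi_{T_i}=y_i)\le2^{-|T_i|}e^D$. With (4) this gives $e^{\delta(T_i)}\le e^D/p_i$. Hence

$$E\{e^{\delta(T)/2}\}\le e^{D/2}\sum_i\frac{p_i-p_{i+1}}{\sqrt{p_i}}\le e^{D/2}\int_0^1\frac{du}{\sqrt u}=2e^{D/2}.$$

We now state the property which replaces uniformity. Put

$$\lambda_j=2^{x_j/32},\qquad \eta_j=\sum_{i=1}^j\frac{64}{x_i}\le\frac1{14}.$$

A history $h$ at checkpoint $j$ is *good* if there is a set $R$ of clauses with the following properties.

**(G1)** Every clause of $R$ fits $S_j$, and none is satisfied by the values given so far.

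**(G2)** $w_{S_j}(R)\le(1+\eta_j)W$. For every chain from $S_j$, the clauses of $R$ which fit the chain have $w_{S_j}$-weight at least $(3/4-\eta_j)W$.

**(G3)** For all $v\in S_j$, all $B\subseteq R\cap C(v)$ and all $y$,
$$pr(\xi_{v,B}=y\mid h)\le2^{-|B|}\exp\bigl(\lambda_jw_{S_j}(B)\bigr).$$

For each good history fix one such $R$. If the skeleton is as in Lemma 1, then the empty history is good at checkpoint 0, with $R$ the set of all clauses.

**Lemma 4:**

Let $h$ be a good history of a frugal heuristic at checkpoint $j-1$, with set $R$. Let $h'$ be its continuation to checkpoint $j$. Let $R'$ consist of the clauses of $R$ which fit $S_j$ and are still unsatisfied, and put $B_v=R'\cap C(v)$. Given $h$, the following both hold with probability at least $1-2e^{-W/8}$.

a) $R'$ satisfies (G1) and (G2) at checkpoint $j$, with $\eta_{j-1}+32/x_j$ in place of $\eta_j$.

b) There are numbers $D_v$, for $v\in S_j$, such that $pr(\xi_{v,B_v}=y\mid h')\le2^{-|B_v|}e^{D_v}$ for all $y$, and
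$$\sum_vD_v\le N_{j-1}+b_jN_j+W/4.$$

**Proof:**

Write $x=x_j\ge1024$. Then $x_{j-1}=8x$ and $\lambda_{j-1}=2^{x/4}$.

a) Property (G1) holds by definition. For (G2), fix a chain from $S_{j-1}$, let $S$ be its second member, and fix an assignment $\sigma$ to $S_{j-1}-S$. Let $U$ be either the set of clauses of $R$ which fit $S$, or the set of those which fit the whole chain. Define

$$X=\sum_{c\in U}w_S(c)\,\mathbf 1[\sigma\text{ does not satisfy }c].$$

Under the fair distribution the terms are independent and lie in $[0,2^{-x/2}]$. The mean of $X$ is $w_{S_{j-1}}(U)\le2W$, so its variance is at most $2^{1-x/2}W$. By Bernstein's inequality, $X$ differs from $w_{S_{j-1}}(U)$ by more than $32W/x$ with fair probability at most

$$2\exp\left(-\frac{(32W/x)^2}{5\cdot2^{-x/2}W}\right)\le2\exp\bigl(-200\,x\,2^{x/4}W\bigr).$$

The last step uses $2^{x/4}\ge x^3$.

This event depends only on the signs of variables of $S_{j-1}$ in clauses of $R$. By Theorem 1 and (G3), its probability given $h$ exceeds its fair probability by a factor of at most

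$$\exp\Bigl(\lambda_{j-1}\sum_{c\in R}|c|_{S_{j-1}}w_{S_{j-1}}(c)\Bigr)\le\exp\bigl(24\,x\,2^{x/4}W\bigr).$$

By (2), the chain and $\sigma$ can be chosen in at most $2^{15N_{j-1}/7}\le e^{xW}$ ways. So, with probability at least $1-e^{-W}$ given $h$, no such deviation occurs for any chain, any $\sigma$, or either choice of $U$.

Now take $S=S_j$, and let $\sigma$ be the values actually given in the stage. The first choice of $U$ yields the upper bound in (G2), and the second yields the lower bound for every chain from $S_j$.

b) Since $A_v(h')\subseteq A_v(h)$, any event concerning $\xi_v$ is at most $e^{K_v}$ times as likely given $h'$ as given $h$. Property (G3) holds for all subsets $B$ at once, so it may be applied to $B_v$ although $B_v$ depends on $h'$. Thus we may take

$$D_v=K_v+\lambda_{j-1}w_{S_{j-1}}(B_v).$$

A clause of $R'$ has at least $4x$ variables in $S_{j-1}$ and at most $3x/2$ in $S_j$. Hence $w_{S_{j-1}}(c)\le2^{-5x/2}w_{S_j}(c)$. When a) holds,

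$$\lambda_{j-1}\sum_{v\in S_j}w_{S_{j-1}}(B_v)\le2^{x/4}\cdot\frac{3x}2\cdot2^{-5x/2}\cdot2W\le W/8.$$

Lemma 2 bounds $\sum_vK_v$ except with probability $e^{-W/8}$, and b) follows.

**Lemma 5:**

Let $j<J$ and suppose that $h'$ satisfies a) and b) of Lemma 4. Then $h'$ can be extended by extra questions to a history at checkpoint $j$ which is good with probability at least $1-e^{-W}$.

**Proof:**

For each $v\in S_j$ apply Lemma 3 with $A=A_v(h')$, $B=B_v$, $D=D_v$ and $\delta=\lambda_jw_{S_j}$. Ask which part contains $\xi_v$, and let $T_v$ be the attached set. Delete from $R'$ every clause which lies in some $T_v$. The remaining set satisfies (G1), and it satisfies (G3) by Lemma 3a.

The sets $T_v$ are independent given $h'$. By Lemma 3b and Markov's inequality,

$$\lambda_j\sum_vw_{S_j}(T_v)\le\sum_vD_v+2N_j+2W$$

except with probability $e^{-W}$. Write $x=x_j$. By (2), the deleted weight is then at most

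$$2^{-x/32}\bigl(10x+x2^{x/64}+3\bigr)W\le2x2^{-x/64}W\le32W/x.$$

The last inequality is $x^2\le2^{4+x/64}$, which holds for $x\ge1024$. Together with Lemma 4a this gives (G2).

**Theorem 2:**

Under (1), a frugal heuristic falsifies $W/32$ or fewer clauses with probability at most $ke^{-W/8}$.

**Proof:**

Apply Lemma 1, and then Lemmas 4 and 5 alternately. Except with probability $3Je^{-W/8}$, the history $h'$ at checkpoint $J$ satisfies a) and b) of Lemma 4. In that case $w_{S_J}(R')\ge5W/8$. Since $b_J=0$, also $\sum_vD_v\le N_{J-1}+W/4$.

Fix an assignment to $S_J$, and let $Y$ be the number of clauses of $R'$ which it fails to satisfy. Under the fair distribution $Y$ is a sum of independent indicators with mean $\mu=w_{S_J}(R')$. So

$$pr(Y\le W/32)\le e^{W/16}E\{e^{-2Y}\}\le\exp\bigl(W/16-(1-e^{-2})\mu\bigr)\le e^{-0.47W}. \tag{5}$$

Conditioning on $h'$ multiplies this by at most $\exp(\sum_vD_v)$. There are $2^{N_J}$ assignments, and $N_J+N_{J-1}\le9W/128$ by (2). The probability that any of them has $Y\le W/32$ is therefore at most

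$$\exp\bigl((9/128+1/4-0.47)W\bigr)\le e^{-W/8}.$$

Finally, $3J+1\le k$.

The main results follow.

**Theorem 3:**

Let $k\ge3$, $b\ge0$ and $n/r\ge2^{20}\log_2(b+2)\,2^k/k$. On an instance from $M(n,r,k)$, any heuristic with look-ahead $b$ falsifies more than $W/32$ clauses, except with probability at most $ke^{-W/16}$.

**Proof:**

If $k<2^{13}$ then $r\le W/128$. Estimate (5), applied to all clauses with $\mu=W$ and summed over all $2^r$ assignments, proves the theorem.

Otherwise (1) holds. Put $x^*=2^{13}\log_2(b+2)$. Let $j^*$ be the largest $j\ge0$ with $x_j\ge x^*$, or 0 if there is none. Then $j^*<J$ and $x_{j^*}<8x^*$. Hence

$$N_{j^*}\le2^{16}\log_2(b+2)\,r/k\le W/16.$$

Define a new heuristic which follows the given one up to checkpoint $j^*$. It then selects the remaining variables in a fixed order, without peeks, and gives them random values. It is frugal, because $b\le2^{x_j/64}$ for $1\le j\le j^*$.

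Whatever the instance and the coins of the given heuristic, the two produce the same assignment with probability $2^{-N_{j^*}}\ge e^{-W/16}$. By Theorem 2, the probability to be bounded is at most $e^{W/16}\cdot ke^{-W/8}$.

**Corollary 1:**

If $k\ge3$ and $n/r\ge2^{20}\cdot2^k/k$, every score rule finds a solution with probability at most $k\exp(-n2^{-k}/16)$.

**Proof:**

Take $b=0$ in Theorem 3.

The bound is strong enough to allow limited departures from the scheme. Say that a heuristic has *delay* $d$ if it may postpone the values of selected variables, with at most $d$ of them waiting at any time. This includes setting two variables at a time, as in [1] and [5], and revising the last $d$ values.

**Corollary 2:**

a) For heuristics with delay $d$, Theorem 3 holds with the bound $k2^{kd}e^{-W/16}$. This tends to 0 if $d=o(r)$.

b) For each $k\ge3$ there is $\gamma>0$ with the following property. Fix a score rule and let $n/r\ge2^{20}\cdot2^k/k$. With probability tending to 1, no solution can be reached by following the rule and reversing its proposed value at $\gamma r$ or fewer steps.

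**Proof:**

a) In the proof of Theorem 3, let the new heuristic also guess the final values of the waiting variables at checkpoints $1,\dots,j^*$. It continues to simulate the given heuristic unchanged. All these guesses are correct with probability at least $2^{-kd}$.

b) Each fixed set of steps at which to reverse defines a heuristic with look-ahead 0. For small enough $\gamma$ there are at most $e^{r/k}\le e^{W/32}$ such sets. Sum the bound of Theorem 3 over them.

For the rules to which the flow analysis of [8] applies directly, that method gives a small constant. A *length rule* sees only the literals it has chosen and, after each step, which clauses are satisfied and how long the others are. At each step it makes true either a random unassigned literal or a random literal of a remaining clause of its choice. *UC* and *GUC* are length rules.

**Theorem 4:**

If $k\ge3$ and $\lim n/r$ is finite and greater than $\frac{25}{12}F(k)$, every length rule finds a solution with probability tending to 0.

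**Proof:**

Let the rule continue past any contradiction. Given what it has seen, the remaining clauses are independent and uniform for their lengths. This follows by induction, as in Theorem 1 of [8]. The chosen literal is independent of every clause except the one it came from. A uniform clause which is conditioned to avoid a variable, or to contain a given literal, stays uniform on the other variables.

Let $N=\lfloor r/(k-1)\rfloor$. For $s\ge N$, let $p_s(i)$ be the probability that a uniform $i$-clause over $s$ variables becomes an unsatisfied 2-clause when $s-N$ specified variables are assigned. With $u=N/s$, and uniformly in $s\le r$,

$$p_s(i)=\binom i2u^2\left(\frac{1-u}2\right)^{i-2}+o(1)\le u^2\max\left\{1,\tfrac32(1-u)\right\}+o(1).$$

Let $\Phi_s$ be the sum of $p_s(\text{length of }c)$ over the remaining clauses $c$ when $s$ variables are unassigned. Then $\Phi_N$ is the number of 2-clauses at that time, and

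$$\Phi_r=np_r(k)=\frac{n/r}{F(k)}\,N+o(r).$$

In one step the term of the chosen clause, if any, is lost. Every other term keeps its conditional mean and has conditional variance at most $k/N$, and these terms are conditionally independent. The resulting martingale has total variance $O(r)$. So, with probability tending to 1,

$$\Phi_N\ge\Phi_r-N\int_0^1\max\left\{1,\tfrac32(1-u)\right\}du-o(r)=\Phi_r-\frac{13}{12}N-o(r).$$

Thus for some $\epsilon>0$ there remain at least $(1+\epsilon)N$ independent uniform 2-clauses over $N$ variables. Such a collection is unsatisfiable with probability tending to 1 [9].

## 5. Analysis of *SPLIT*

This section shows that the dependence on $b$ in Theorem 3 is correct up to a constant factor, until the ratio reaches order $2^k$.

**Lemma 6:**

Choose clauses over $N$ variables independently and uniformly, with prescribed lengths $i_1,i_2,\dots$ which are all at least 2. If $\sum_t2^{-i_t}\le N/16$, the clauses have a solution with probability at least $1/\sqrt2$.

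**Proof:**

As in [3], let $Z$ count the assignments under which every clause has both a true and a false literal. A clause of length $i$ rejects a given assignment with probability $q=2^{1-i}\le1/2$. Two assignments which agree on a fraction $(1+u)/2$ of the variables are both rejected with probability at most

$$q\left[\left(\frac{1+u}2\right)^i+\left(\frac{1-u}2\right)^i\right]\le q\bigl(q+(1-q)u^2\bigr).$$

So both are accepted with probability at most $(1-q)^2\exp(4\cdot2^{-i}u^2)$. It follows that $E\{Z^2\}/E\{Z\}^2\le E\{e^{Nu^2/4}\}$, where $u$ is the average of $N$ independent unbiased $\pm1$ variables. If $g$ is standard normal,

$$E\{e^{Nu^2/4}\}=E\{\cosh(g/\sqrt{2N})^N\}\le E\{e^{g^2/4}\}=\sqrt2.$$

The lemma follows from $pr(Z>0)\ge E\{Z\}^2/E\{Z^2\}$.

**Theorem 5:**

Fix $k\ge3$ and $b\ge0$, and put $m=\min\{\log_2(b+2),k\}$. If $\lim n/r\le\frac m{400}\cdot\frac{2^k}k$, there is a heuristic with look-ahead $b$, not necessarily of polynomial time, which finds a solution with probability bounded away from zero as $r\to\infty$.

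**Proof:**

Note that $F(k)\ge2^k/k$. If $m<400$, the result of [8] quoted in Section 1 shows that *UC* suffices.

Otherwise use *SPLIT* with $x=m/5\ge80$. Then $N\le r/5$, and $W\le N/64$ for large $r$. The distribution of $|c|_S$ tends to the binomial distribution with parameters $k$ and $x/k$. So the limiting probability that a clause is thin is at most $2(1-x/2k)^k\le2e^{-x/2}$. With probability tending to 1, the number of thin clauses is at most

$$3e^{-x/2}n\le\frac{3xe^{-x/2}}{64}\cdot\frac{2^kr}k\le n_0.$$

The input to *UC* is then distributed as $M(n_0,r-N,k-1)$, with limiting ratio $2^{k-3}/k<F(k-1)$. By [8], all thin clauses are satisfied with probability bounded away from zero.

Condition on which clauses are thin, on their contents, and on the coins. This fixes the values outside $S$. The other clauses are independent, and uniform subject to $|c|_S\ge2$. One with $|c|_S=i$ is still unsatisfied with probability $2^{i-k}$, and what remains of it is then a uniform $i$-clause over $S$.

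Let $W'$ be the total weight of these remainders and $L$ their total length. Then $E\{W'\}\le W$. Since $i2^i\le4^i$ and $(1+3x/k)^k\le e^{3x}$, we also have $E\{L\}\le2e^{3x}W$ for large $r$. By Markov's inequality, with probability at least $1/2$ both

$$W'\le4W\le N/16\qquad\text{and}\qquad L\le8e^{3x}W\le2^mN/8\le bN.$$

In that case *SPLIT* reads all the remainders. Given their lengths, Lemma 6 shows that they have a solution with probability at least $1/\sqrt2$, and the search finds it.

## 6. Conclusions

Without backtracking, no score rule improves the ratio reached by the Unit-Clause heuristic in [8] by more than an absolute constant factor. Theorems 3 and 5, together with the absence of solutions above $2^k\ln2$, show that heuristics with look-ahead $b$ and unlimited time reach a ratio of order

$$\frac{2^k}k\min\{\log(b+2),\,k\}$$

and no more. This passes from the order found in [8], at $b=0$, to the order of the satisfiability threshold, at $b=2^k$.

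The restriction on signs is essential, since the algorithm of [10] starts from the clauses with no positive literal and goes beyond the bound. Message passing and clause learning also read the signs of many unassigned variables, and Corollary 1 does not apply to them.

Three questions remain. The best constant for score rules is unknown, and is presumably far below $2^{20}$. Corollary 2b shows that a Backtrack algorithm must overrule its score rule a linear number of times, but does not show that this takes exponential time. Finally, *SPLIT* uses exhaustive search, and it is not known how much of its gain can be obtained in polynomial time with the same look-ahead.
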